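\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\def\aa{{\mathcal A}}
\def\dd{{\mathcal D}}
\def\mm{{\mathcal M}}
\def\nn{{\mathcal N}}
\def\oo{{\mathcal O}}
\def\eps{\varepsilon}
\def\C{{\mathbb{C}}}
\def\N{{\mathbb{N}}}
\def\Q{{\mathbb{Q}}}
\def\R{{\mathbb{R}}}
\def\S{{\mathbb{S}}}
\def\Z{{\mathbb{Z}}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\scal}[1]{{\left\langle{#1}\right\rangle}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Phase retrieval from hyperplanes]{Phase retrieval from finitely many hyperplanes for solutions of the Helmholtz equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
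We show that the modulus of a complex solution of $\Delta u+u=0$ on a domain of $\R^d$ is determined by its restriction to $N(d)$ generic hyperplanes through a point. The same hyperplanes work for all solutions. More generally, a polynomial relation with rational coefficients between $n$ solutions holds everywhere once it holds on a number of generic hyperplanes that depends only on $n$ and $d$. For the modulus in dimension $2$ we find the exact threshold: almost every choice of eight concurrent lines suffices, and almost no choice of seven does. In particular, a planar Herglotz function is determined, up to a constant phase and conjugation, by its modulus on eight lines.
\end{abstract}

\maketitle

\section{Introduction}

In a phase retrieval problem, one knows the modulus of a function together with some a priori information on it, and one asks to what extent the function is determined. We refer to \cite{GKR} for a survey. For a monochromatic wave, the a priori information is that $u$ solves the Helmholtz equation, which after rescaling reads
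$$
\Delta u+u=0\leqno(H)
$$
on a domain (a connected open set) $\Omega\subset\R^d$ containing $0$. The corresponding problem was introduced by Jaming and P\'erez-Esteva \cite{JPE}.

Most of \cite{JPE} assumes that $|u|$ is known on all of $\Omega$, whereas a detector records it on a hypersurface. The exception is \cite[Proposition 3.1]{JPE}: a \emph{real} solution is determined up to sign by its modulus on three hyperplanes through $0$ whose mutual angles are not in $\pi\Q$. Indeed, $v=\pm u$ on each hyperplane, the sign is the same on two of them, and a non-zero solution cannot vanish on two such hyperplanes. This last fact comes from the theory of Heisenberg uniqueness pairs \cite{Le,Sj,GJ,FBGJ}. For complex solutions the sign becomes an unknown function on each hyperplane and the argument breaks down. This leads to the following question.

\medskip

\noindent{\bf Hyperplane Problem.}
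{\sl Are there finitely many hyperplanes through $0$ such that any two complex solutions of $(H)$ with $|u|=|v|$ on these hyperplanes satisfy $|u|=|v|$ on $\Omega$? If so, how many are needed?}

\medskip

The closest results we know of need additional structure. For holomorphic functions, two segments meeting at an angle outside $\pi\Q$ suffice \cite{Pe,CP}. The proofs use holomorphy in an essential way. For the Helmholtz equation in an exterior domain, one plane or one line suffices when $u$ is the sum of a known plane wave and a radiating solution \cite{No,NN}. Here there is no reference wave and no condition at infinity.

Let us explain why the conclusion is stated in terms of $|u|$. Equality of the moduli on $\Omega$ does not always imply $v=cu$ or $v=c\bar u$, even when $d=2$, as $u=e^{ix_1}$ and $v=e^{ix_2}$ show. The Main Theorem of the arXiv version of \cite{JPE} therefore needs a restriction in the complex case. Its proof uses an independence property of products of Bessel functions that fails for bounded coefficients, since $J_1^2=2\sum_{k\geq0}J_kJ_{k+2}$. The real case is not affected, and the planar statement is true for \emph{Herglotz functions}
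$$
u(x)=\int_{\S^1}f(\omega)e^{i\scal{x,\omega}}\,\mathrm{d}\omega,\qquad f\in L^1(\S^1),
$$
see Lemma \ref{lem:herglotz}. No result of \cite{JPE} is used below.

Write $x=(x',x_d)$. We call the hyperplanes $x_d=\scal{t_j,x'}$, $j=1,\ldots,N$, \emph{generic} if the vectors $t_j\in\R^{d-1}$ are non-zero and their non-zero coordinates form an algebraically independent family over $\Q$. Almost every $N$-tuple of hyperplanes through $0$ is generic. By the Lindemann--Weierstrass theorem, so are the hyperplanes $x_d=e^{\sqrt{p_j}}x_1$, where the $p_j$ are distinct primes.

We answer the problem as follows.

\medskip

\noindent{\bf Main Theorem.} {\sl
\begin{enumerate}
\item For every $d\geq2$ there is a computable integer $N(d)$, with $N(3)\leq445$, that has the following property. If $u,v$ solve $(H)$ on a domain $0\in\Omega\subset\R^d$ and $|u|=|v|$ on the intersection of $\Omega$ with $N(d)$ generic hyperplanes, then $|u|=|v|$ on $\Omega$.

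\item If $d=2$, the same holds for the eight lines $\R e^{ij\alpha}$, $j=0,\ldots,7$, whenever $\alpha\notin\pi\Q$, and for almost every choice of eight lines through $0$. If moreover $u,v$ are Herglotz functions, then $v=cu$ or $v=c\bar u$ with $|c|=1$.

\item For almost every choice of seven lines through $0$ in $\R^2$, there are two solutions of $(H)$ on a disc centered at $0$ whose moduli agree on the seven lines but not on the disc.
\end{enumerate}}

\medskip

In (1) and (2) the hyperplanes are chosen before $\Omega$, $u$ and $v$, and no solution is excluded. Part (1) is a special case of a nonlinear Heisenberg uniqueness theorem (Theorem \ref{th:poly}), in which $|u|^2-|v|^2$ is replaced by any rational polynomial in $n$ solutions and the number of hyperplanes does not depend on the polynomial. We do not claim that $445$ is optimal. Nor do we know whether some exceptional set of seven lines suffices, or whether fewer than eight suffice for Herglotz functions.

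The next section collects a counting lemma and two lemmas on small divisors, and reduces the problem to a question on Taylor expansions. Part (1) is proved in Section \ref{sec:d}, and parts (2) and (3) in Section \ref{sec:2}. These two sections are independent of each other.

\section{Preliminaries}

\subsection{Notations}

We write $\N_0$ for the non-negative integers, use the usual multi-index notation, and set $\Delta'=\partial_1^2+\cdots+\partial_{d-1}^2$.

If $W$ is analytic near $0$, or is a formal power series, $[W]_k$ is its homogeneous term of degree $k$. The least $M$ with $[W]_M\neq0$ is the \emph{order} of $W$, and $[W]_M$ is its \emph{initial form}. The symbol $O_k$ stands for an analytic function with no term of degree less than $k$.

In dimension $2$ we write $z=x+iy=re^{i\theta}$. A homogeneous polynomial of degree $M$ has the form
$$
\sum_{a=0}^Mc_az^a\bar z^{M-a}=r^M\sum_{a=0}^Mc_ae^{i(2a-M)\theta},
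$$
and its \emph{modes} are the integers $2a-M$ for which $c_a\neq0$.

\subsection{Counting monomials}

An \emph{order ideal} is a set of monomials in finitely many variables that contains all divisors of its elements. Given $k\geq1$, every positive integer can be written uniquely as
$$
a=\binom{a_k}{k}+\binom{a_{k-1}}{k-1}+\cdots+\binom{a_j}{j},\qquad a_k>\cdots>a_j\geq j\geq1,
$$
and one sets $a^{\langle k\rangle}=\binom{a_k+1}{k+1}+\cdots+\binom{a_j+1}{j+1}$ and $0^{\langle k\rangle}=0$. We will use Macaulay's theorem \cite[Theorem 4.2.10 and Corollary 4.2.14]{BH}: if an order ideal has $\chi(k)$ elements of degree $k$, then $\chi(k+1)\leq\chi(k)^{\langle k\rangle}$ for all $k\geq1$, with equality for all large $k$.

For $n\geq1$ and $d\geq2$, let
$$
\chi(k)=n\left[\binom{k+d}{d}-\binom{k+d-2}{d}\right],\qquad k\geq1.
$$
This is the counting function of an order ideal: take $n$ copies, in disjoint sets of variables, of the monomials in $X_0,\ldots,X_d$ that are not divisible by $X_0^2$. We may thus define $s(n,d)$ as the least integer $s\geq1$ such that $\chi(k+1)=\chi(k)^{\langle k\rangle}$ for all $k\geq s$. It can be read off the binomial (Gotzmann) expansion of the polynomial $\chi$. For instance, if $n=4$, $d=3$ and $k\geq444$, then
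$$
\chi(k)=4(k+1)^2=\sum_{i=0}^{7}\binom{k-i+2}{k-i}+\sum_{i=8}^{31}\binom{k-i+1}{k-i}+\sum_{i=32}^{443}\binom{k-i}{k-i},
$$
the three sums being $4k^2-16k+36$, $24k-444$ and $412$. Hence
\begin{equation}\label{eq:444}
s(4,3)\leq444.
\end{equation}

\begin{lemma}\label{lem:macaulay}
Let $E^0,\ldots,E^n\subset\N_0^{d+1}$ satisfy $E^j+\N_0^{d+1}\subset E^j$ and
$$
\sum_{j=0}^n\#\{\beta\in\N_0^{d+1}\setminus E^j\,:\ |\beta|=k\}=\chi(k)\qquad\mbox{for all }k\geq1.
$$
If $\beta\in E^0$ is minimal for the coordinatewise order, then $|\beta|\leq s(n,d)$.
\end{lemma}

\begin{proof}
View the complements of the $E^j$ as sets of monomials in disjoint sets of variables. Their union is an order ideal with counting function $\chi$, and it remains an order ideal when we add the monomial given by $\beta$. If $|\beta|=k+1\geq2$, Macaulay's theorem gives $\chi(k+1)+1\leq\chi(k)^{\langle k\rangle}$, so that $k<s(n,d)$.
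\end{proof}

\subsection{Small divisors}

This subsection is only needed for part (3). For $\theta\in[0,2\pi)^8$ and $n\geq4$, let
$$
D_n=\det\bigl(e^{ik\theta_j}\bigr),\qquad 1\leq j\leq8,\quad k\in\{\pm n\pm1,\pm n\pm3\},
$$
the eight values of $k$ being taken in increasing order. For $\nu\geq1$, set $\omega_\nu=\max(1,|D_{\nu+3}|^{-1})$.

We will use Nazarov's form of Tur\'an's lemma \cite{Na}: there is an absolute constant $A$ such that, if $p(t)=\sum_{j=1}^Kc_je^{ik_jt}$ with distinct integers $k_j$, and $E\subset[0,2\pi)$ has positive measure, then
\begin{equation}\label{eq:nazarov}
\sum_{j=1}^K|c_j|\leq(A/|E|)^{K-1}\sup_E|p|.
\end{equation}

\begin{lemma}\label{lem:dioph}
Let $\tau=138$ and $\gamma=2^{-69}$. For almost every $\theta$ there is $C\geq1$ such that
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item $\omega_\nu\leq C\nu^\tau$ for all $\nu\geq1$;
\item for every $L\geq1$, among any $L$ consecutive positive integers $\nu$, at most $4L^{1-\gamma}$ satisfy $\omega_\nu>CL^\tau$.
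\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $D^{(j)}$ be the leading $j\times j$ minor of $D_n$, so that $|D^{(1)}|=1$. For $j\geq2$, $D^{(j)}$ is a trigonometric polynomial in $\theta_j$ with at most $8$ terms, and one of its coefficients is $D^{(j-1)}$. By \eqref{eq:nazarov}, $|D^{(j)}|\geq n^{-14}|D^{(j-1)}|$ outside a set of measure $O(n^{-2})$. The Borel--Cantelli lemma shows that, for almost every $\theta$, $|D_n|\geq n^{-98}$ for all large $n$. Moreover, each $D_n$ is non-zero almost everywhere.

(ii) Laplace expansion gives $D_n=\sum_Jc_Je^{in\mu_J}$, where $J$ runs over the $70$ subsets of $\{1,\ldots,8\}$ with four elements, $\mu_J=\sum_{j\in J}\theta_j-\sum_{j\notin J}\theta_j$, and $c_J$ does not depend on $n$. Up to a unimodular factor, $c_J$ is a product of two Vandermonde determinants in the $e^{2i\theta_j}$. For almost every $\theta$, all $c_J$ are thus non-zero and, by Borel--Cantelli again, there is $c>0$ such that
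$$
|e^{ih\mu_J}-e^{ih\mu_{J'}}|\geq ch^{-2}\qquad(J\neq J',\ h\geq1).
$$

Let $B_0$ be a subset of $L$ consecutive integers $n\geq4$ with $\#B_0\geq4L^{1-\gamma}$. We look for a Hilbert cube in $B_0$ in the usual way. If $\#B_j\geq2$, the pigeonhole principle gives $1\leq h<L$ such that $B_{j+1}=B_j\cap(B_j-h)$ has at least $(\#B_j)^2/(4L)$ elements. By induction, $\#B_j\geq4L^{1-2^j\gamma}\geq4$ for $j\leq69$. Fix $J_0$ and label the $69$ differences as $h_J$, $J\neq J_0$. For $n\in B_{69}$, the sum of $n$ and of any subfamily of the $h_J$ lies in $B_0$.

Let $S$ be the shift on sequences. Applying $\prod_{J\neq J_0}(S^{h_J}-e^{ih_J\mu_J})$ to $(D_n)$ and evaluating at such an $n$, we get
$$
|c_{J_0}|\,(cL^{-2})^{69}\leq2^{69}\max_{m\in B_0}|D_m|.
$$
If $C$ is large enough, $|D_m|^{-1}>CL^{138}$ can therefore not hold on all of $B_0$.
\end{proof}

The next lemma is a variant of Siegel's majorant argument \cite{Si}.

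\begin{lemma}\label{lem:siegel}
Assume that (i) and (ii) of Lemma \ref{lem:dioph} hold. Let $(b_\nu)_{\nu\geq1}$ be non-negative numbers such that, for some $C_1>0$,
\begin{equation}\label{eq:rec}
b_\nu\leq C_1\omega_\nu\Bigl(1+\sum_{\mu<\nu}b_\mu+\sum_{\mu+\mu'\leq\nu}b_\mu b_{\mu'}\Bigr).
\end{equation}
Then $b_\nu$ grows at most exponentially.
\end{lemma}

\begin{proof}
Let $y_\nu$ be the sequence obtained by taking equality in \eqref{eq:rec} with $\omega_\nu$ replaced by $1$. Its generating series satisfies $(1-t)Y=C_1(t+tY+Y^2)$ and $Y(0)=0$, so it converges near $0$ by the implicit function theorem.

Put $\rho_1=\omega_1$ and $\rho_\nu=\omega_\nu\max_{\mu+\mu'=\nu}\rho_\mu\rho_{\mu'}$. This sequence is non-decreasing and at least $1$. Hence $\rho_\nu$ dominates $\omega_\nu$, $\omega_\nu\rho_\mu$ for $\mu<\nu$, and $\omega_\nu\rho_\mu\rho_{\mu'}$ for $\mu+\mu'\leq\nu$. By induction $b_\nu\leq y_\nu\rho_\nu$, and it remains to bound $\rho_\nu$.

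Unfolding the definition, $\rho_\nu=\prod_a\omega_{\nu(a)}$, where $a$ runs over the $2\nu-1$ nodes of a binary tree with $\nu$ leaves and $\nu(a)$ is the number of leaves at or below $a$. Fix $L\geq1$ and let us count the nodes with $\omega_{\nu(a)}>CL^\tau$. By (i), they belong to the subtree of nodes with $\nu(a)>L$. This subtree has at most $\nu/L$ terminal nodes. Cutting it just below its branching nodes thus splits it into at most $2\nu/L$ chains.

Along a chain, $\nu(a)$ decreases strictly, say from $\nu^+$ to $\nu^-$. The difference $\nu^+-\nu^-$ counts leaves whose lowest ancestor in the subtree lies on that chain, so these differences add up to at most $\nu$. The values on a chain are covered by at most $1+(\nu^+-\nu^-)/L$ intervals of $L$ consecutive integers, which makes at most $3\nu/L$ intervals in total. By (ii), at most $12\nu L^{-\gamma}$ nodes satisfy $\omega_{\nu(a)}>CL^\tau$. Taking $L=2^j$ we obtain
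$$
\log\rho_\nu\leq2\nu\log C+12\nu\tau\log2\sum_{j\geq0}2^{-j\gamma}.\qedhere
$$
\end{proof}

\subsection{Reduction of the problem}\label{sec:red}

Solutions of $(H)$ are real analytic, and so is any polynomial $W$ in finitely many of them. If $W$ vanishes near $0$ on a hyperplane through $0$, or on a ray from $0$, then so does each $[W]_k$. As $\Omega$ is connected, it is thus enough to show that the initial form of a non-zero $W$ cannot vanish on all the given hyperplanes.

When $W$ is itself a solution, this is the approach of \cite{FBGJ}. Indeed, $(H)$ reads $\Delta[u]_{k+2}=-[u]_k$. So if $u$ has order $m$, then $[u]_m$ and $[u]_{m+1}$ are harmonic and, when $d=2$,
\begin{equation}\label{eq:taylor}
[u]_{m+2}=-\frac{|z|^2}{4(m+1)}[u]_m+\mbox{a harmonic polynomial}.
\end{equation}
The difficulty in the nonlinear problem is cancellation. The order of $|u|^2-|v|^2$ may be arbitrarily large while $u(0)v(0)\neq0$, and its initial form then depends on arbitrarily many Taylor coefficients of $u$ and $v$.

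\section{The case of arbitrary dimension}\label{sec:d}

The aim of this section is the following result.

\begin{theorem}\label{th:poly}
Let $d\geq2$, let $u_1,\ldots,u_n$ be complex solutions of $(H)$ on a domain $0\in\Omega\subset\R^d$, and let $P\in\Q[X_1,\ldots,X_n]$. If $P(u_1,\ldots,u_n)$ vanishes near $0$ on $N>s(n,d)$ generic hyperplanes, then it vanishes on $\Omega$.
\end{theorem}

Applied to $(u,\bar u,v,\bar v)$ and $P=X_1X_2-X_3X_4$, this gives part (1) of the Main Theorem with $N(d)=s(4,d)+1$. The bound $N(3)\leq445$ follows from \eqref{eq:444}.

The idea is to differentiate $P(u_1,\ldots,u_n)$ with respect to the slopes of the hyperplanes, using derivations of the field $\C$. This makes the problem linear, and we treat the linear problem first.

\subsection{A linear problem}

Let $\Bbbk=\C(x_1,\ldots,x_d)$, let $\eps$ be an indeterminate, and set $\oo=\Bbbk[[\eps]]$ and $F=\Bbbk((\eps))$. The derivations $\partial_i$ act on the coefficient of each power of $\eps$. If $R$ is one of these three rings, $\dd(R)$ is the ring of differential operators $\sum c_\alpha\partial^\alpha$ with $c_\alpha\in R$, and $\dd_k(R)$ is the set of those of order at most $k$. Reduction modulo $\eps$ is a ring homomorphism $L\mapsto\widetilde L$ from $\dd(\oo)$ onto $\dd(\Bbbk)$.

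\begin{proposition}\label{prop:linear}
Let $H=\partial_d^2+\eps H'$, where $H'\in\C[\eps][\partial_1,\ldots,\partial_{d-1}]$ has order at most $2$, and let $a_1,\ldots,a_n\in F$. There is a non-zero operator $\widetilde L\in\Bbbk[\partial_d]$ of order at most $s(n,d)$ with the following property. If $b_1,\ldots,b_n\in F$ satisfy $Hb_i=0$ and
$$
\sum_{i=1}^na_ib_i\in\eps^\nu(w+\eps\oo)\qquad\mbox{for some }\nu\in\Z,\ w\in\Bbbk,
$$
then $\widetilde Lw=0$.
\end{proposition}

\begin{proof}
Multiplying by a power of $\eps$, we may assume that $a_i\in\oo$. Say that $L\in\dd(F)$ is \emph{annihilating} if, for every $i$, the composed operator $La_i$ belongs to $\dd(F)H$. Such an $L$ kills $\sum a_ib_i$. If moreover $L\in\dd(\oo)$, then $\widetilde Lw=0$. We thus look for an annihilating $L\in\dd(\oo)$ whose reduction is a non-zero operator in $\partial_d$ alone, of order at most $s(n,d)$.

\smallskip

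\noindent{\bf Step 1. Existence, without a bound on the order.}
The ring $\dd=\dd(\oo)$ is left Noetherian, since its associated graded ring is a polynomial ring over $\oo$, and $\eps$ is central in it. Let $\mm=(\dd/\dd H)^n$, with its canonical generators $e_1,\ldots,e_n$, and let $m=\sum a_ie_i$. The submodules $\{y\in\mm:\eps^cy\in\dd m\}$ increase with $c$, hence are constant from some $c$ on. For this $c$,
\begin{equation}\label{eq:AR}
\dd m\cap\eps^{c+1}\mm\subset\eps\dd m.
\end{equation}
As $H'$ commutes with $\partial_d$, we have $\partial_d^{2c+2}e_i=(-\eps H')^{c+1}e_i\in\eps^{c+1}\mm$. By Leibniz's rule, all the $\partial_d^lm$ then lie, modulo $\eps^{c+1}\mm$, in the $\oo$-module generated by the $\partial_d^je_i$ with $j<2c+2$. Since $\oo$ is Noetherian, there is a monic $L'\in\oo[\partial_d]$ with $L'm\in\eps^{c+1}\mm$. By \eqref{eq:AR}, $L'm=\eps L''m$ for some $L''\in\dd$. Then $L'-\eps L''$ is annihilating, and its reduction is a monic element of $\Bbbk[\partial_d]$.

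\smallskip

\noindent{\bf Step 2. The bound.}
We pass to leading exponents, as in the theory of Gr\"obner bases. Consider the $F$-vector spaces
\begin{align*}
\nn_k&=\{(L_0,\ldots,L_n)\in\dd_k(F)^{n+1}:\ L_0a_i+L_i\in\dd(F)H,\ 1\leq i\leq n\},\\
I_k^j&=\{L_j:\ (L_0,\ldots,L_j,0,\ldots,0)\in\nn_k\},\qquad0\leq j\leq n.
\end{align*}
Note that $I_k^0$ is the space of annihilating operators of order at most $k$. An element of $\nn_k$ is determined by an arbitrary $L_0\in\dd_k(F)$ and $n$ arbitrary elements of $\dd_k(F)\cap\dd(F)H=\dd_{k-2}(F)H$. Therefore, whatever the $a_i$,
\begin{equation}\label{eq:dim}
\sum_{j=0}^n\dim I_k^j=\dim\nn_k=\binom{k+d}{d}+n\binom{k+d-2}{d}.
\end{equation}
Let $\widetilde I_k^j\subset\dd_k(\Bbbk)$ be the reduction of $I_k^j\cap\dd_k(\oo)$. The latter is a direct summand of the free $\oo$-module $\dd_k(\oo)$, because the quotient has no torsion. Hence $\dim_\Bbbk\widetilde I_k^j=\dim_FI_k^j$. Also, $\widetilde I_{k+1}^j$ contains $\widetilde I_k^j$ and $\partial_i\widetilde I_k^j$ for every $i$.

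Order $\N_0^d$ lexicographically, $\alpha_d$ being the least significant coordinate. The leading exponent of $\sum c_\alpha\partial^\alpha\neq0$ is the largest $\alpha$ with $c_\alpha\neq0$. Let $E^j$ be the set of $(\alpha,l)\in\N_0^d\times\N_0$ such that $\alpha$ is the leading exponent of an element of $\widetilde I^j_{|\alpha|+l}$. The above inclusions give $E^j+\N_0^{d+1}\subset E^j$. By Gaussian elimination, $E^j$ has exactly $\dim\widetilde I_k^j$ elements of length $k$, out of $\binom{k+d}{d}$ in $\N_0^{d+1}$. In view of \eqref{eq:dim}, Lemma \ref{lem:macaulay} applies.

By Step 1, $E^0$ contains a point whose first $d-1$ coordinates vanish. A minimal element of $E^0$ below this point has the form $(0,\ldots,0,\mu,l)$, and $\mu\leq s(n,d)$. An operator with leading exponent $(0,\ldots,0,\mu)$ belongs to $\Bbbk[\partial_d]$ and has order $\mu$, which completes the proof.
\end{proof}

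\subsection{Polynomial relations between solutions}

\begin{proof}[Proof of Theorem \ref{th:poly}]
Let $\ell_j=x_d-\scal{t_j,x'}$ define the hyperplanes. Assume that $W=P(u_1,\ldots,u_n)$ is not identically $0$ and let $M$ be its order. By Section \ref{sec:red}, $\ell_1\cdots\ell_N$ divides $[W]_M$. We will deduce from this fact alone that $N\leq s(n,d)$.

\smallskip

\noindent{\bf Step 1. Truncation.}
A formal solution of $(H)$ is determined by its Cauchy data on $x_d=0$, which are arbitrary, through $\partial_d^2u=-(1+\Delta')u$. Replace each $u_i$ by the formal solution whose Cauchy data are the Taylor polynomials of degree $M$ of the original data. This does not change the terms of degree at most $M$ of $u_i$, hence it does not change the initial form of $W$. The Taylor coefficients of the $u_i$ now span a finite dimensional $\Q$-vector space. Let $K\subset\C$ be the finitely generated field that they generate together with the coordinates of the $t_j$.

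\smallskip

\noindent{\bf Step 2. Degeneration.}
Let $t$ be the family of non-zero coordinates of the $t_j$, and complete it to a transcendence basis $(t,t')$ of $K$ over $\Q$. If $T$ is an indeterminate, the family $(Tt,t')$ in $\C[T]$ is algebraically independent over $\Q$, as one sees by setting $T=1$. Thus $(t,t')\mapsto(Tt,t')$ defines an embedding of $\Q(t,t')$ into $\C(T)$. By the Newton--Puiseux theorem, it extends to an embedding of the finite extension $K$ into $\C((T^{1/e}))$ for some $e\geq1$. Writing $T=\eps^e$, we get a field embedding
$$
\iota:K\to\C((\eps))\qquad\mbox{with}\qquad\iota(t_j)=\eps^et_j.
$$

The series $f=\sum f_\alpha x^\alpha\in K[[x]]$ whose coefficients span a finite dimensional $\Q$-vector space form a ring, stable under the $\partial_i$. For such an $f$, the orders in $\eps$ of the $\iota(f_\alpha)$ are bounded from below. Given an integer $q\geq1$, we may thus define
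$$
f^\sharp=\sum_\alpha\iota(f_\alpha)\,\eps^{q|\alpha|+e\alpha_d}x^\alpha\in\C[x]((\eps))\subset F.
$$
The map $f\mapsto f^\sharp$ is a homomorphism of $\Q$-algebras, so $W^\sharp=P(u_1^\sharp,\ldots,u_n^\sharp)$. Moreover $\ell_j^\sharp=\eps^{q+e}\ell_j$, and
$$
Hu_i^\sharp=0,\qquad\mbox{where}\quad H=\partial_d^2+\eps^{2e}\Delta'+\eps^{2q+2e}.
$$

The order in $\eps$ of $([W]_M)^\sharp$ is $qM+c_1$ and that of $(W-[W]_M)^\sharp$ is at least $q(M+1)-c_2$, where $c_1,c_2$ do not depend on $q$. Fix $q>c_1+c_2$. Then
$$
W^\sharp\in\eps^\nu(w+\eps\oo),
$$
where $\eps^\nu w$, $w\in\C[x]\setminus\{0\}$, is the lowest term of $([W]_M)^\sharp$. As $[W]_M=\ell_1\cdots\ell_NG$ with $G\in K[x]$, every $\ell_j$ divides $w$.

\smallskip

\noindent{\bf Step 3. Linearization.}
For each $j$, pick a non-zero coordinate of $t_j$, say the $k_j$-th. Since $t$ is algebraically independent and derivations extend to field extensions in characteristic $0$, there is a derivation $\delta_j$ of $\C$ that sends this coordinate to $1$ and all other members of $t$ to $0$. Let $\delta_j$ act on the complex coefficients of elements of $\C[x]((\eps))$. It is then a derivation of this ring that commutes with $H$, and
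$$
\delta_j\ell_j=-x_{k_j},\qquad\delta_j\ell_k=0\quad(k\neq j).
$$
As $P$ has rational coefficients,
$$
\delta_jW^\sharp=\sum_{i=1}^na_i\,\delta_ju_i^\sharp,\qquad a_i=\frac{\partial P}{\partial X_i}(u_1^\sharp,\ldots,u_n^\sharp).
$$
Here $H(\delta_ju_i^\sharp)=0$, the $a_i$ do not depend on $j$, and $\delta_jW^\sharp\in\eps^\nu(\delta_jw+\eps\oo)$. By Proposition \ref{prop:linear}, $\delta_1w,\ldots,\delta_Nw$ satisfy one and the same non-trivial linear differential equation in $x_d$, of order at most $s(n,d)$. They therefore span a space of dimension at most $s(n,d)$ over the field of constants $\C(x')$.

On the other hand, they are linearly independent over $\C(x')$. To see this, write $w=\ell_k^{m_k}w_k$ with $m_k\geq1$ and $w_k$ not divisible by $\ell_k$. Then
$$
\frac{\delta_jw}{w}=m_k\frac{\delta_j\ell_k}{\ell_k}+\frac{\delta_jw_k}{w_k}
$$
has a pole along $\ell_k=0$ if and only if $j=k$. A non-zero element of $\C(x')$ has neither a zero nor a pole along that hyperplane. Thus the $k$-th coefficient of any linear relation vanishes. We conclude that $N\leq s(n,d)$.
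\end{proof}

\begin{remark}
Theorem \ref{th:poly} also applies to $\sum_{i\leq r}|u_i|^2-\sum_{i\leq r}|v_i|^2$, with $n=4r$. It thus covers the intensity of a time-harmonic electric field in vacuum, and that of an incoherent superposition of $r$ waves. As derivatives of solutions are solutions, relations involving derivatives are covered too.
\end{remark}

\section{The 2 dimensional case}\label{sec:2}

\subsection{Eight lines}

In the plane, the initial form can be described much more precisely.

\begin{theorem}\label{th:modes}
Let $W$ be a real quadratic form in four real solutions of $(H)$ near $0\in\R^2$, for instance $W=|u|^2-|v|^2$. If $W\not\equiv0$, its initial form has at most eight modes.
\end{theorem}

\begin{proof}
Choose a basis $(u_i)$ of the real span of the four solutions that is adapted to the filtration by the order at $0$. The initial forms $p_i$ of the $u_i$ are then linearly independent real harmonic polynomials. Their degrees $m_i$ take each positive value at most twice, and the value $0$ at most once. Write $W=\sum q_{ij}u_iu_j$ with $(q_{ij})$ real and symmetric, and set
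$$
\mu=\min\{m_i+m_j:\ q_{ij}\neq0\},\qquad R=\sum_{m_i+m_j=\mu}q_{ij}p_ip_j,
$$
so that $W=R+O_{\mu+1}$. The modes of $R$ are among $\pm\mu$ and the numbers $2m_i-\mu$. If $R\neq0$, the initial form of $W$ thus has at most six modes. From now on, we assume that $R=0$.

\smallskip

\noindent{\bf A normal form.}
For $m\leq m'$ with $m+m'=\mu$, let $R_m$ be the sum of the terms of $R$ with $\{m_i,m_j\}=\{m,m'\}$. Call $m$ \emph{active} if one of the corresponding $q_{ij}$ is non-zero. Expanding in $z$ and $\bar z$ shows that the products $p_ip_j$, $i\leq j$, occurring in a given $R_m$ are linearly independent. Hence $R_m\neq0$ when $m$ is active, and at least two values of $m$ are active. They involve disjoint sets of indices.

Let $m>0$ be active. The monomial $z^m\bar z^{m'}$ can only occur in $R_m$, so its coefficient there is $0$. If $m<m'$ and one of these degrees were taken only once, we would have $R_m=\Re(az^m)\Re(a'z^{m'})$ with $aa'\neq0$, and this coefficient would be $a\overline{a'}/4$. So $m<m'$ would use all four indices, leaving none for a second active value. Thus $m=m'$. This degree is taken twice, since $p_i^2$ contains $|z|^{2m}$. The other active value must be $0$, and the degrees $m_1,\ldots,m_4$ are $0,m,m,2m$.

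We then have $q_{11}=q_{12}=q_{13}=0$ and $q_{14}\neq0$. Collecting the terms that contain $u_4$ gives $W=fg+Q(u_2,u_3)$, where $f,g$ are real solutions, $f(0)=1$, $g$ has order $2m$, and $Q$ is a quadratic form. After a linear change of $u_2,u_3$, the solution $h=u_2+iu_3$ is $z^m+O_{m+1}$. Write $Q=A|h|^2-\Re(Bh^2)$. The condition $R=0$ means that $A=0$ and $[g]_{2m}=\Re(Bz^{2m})$, so $B\neq0$. Replacing $h$ by $\sqrt B\,h$, rotating the plane and multiplying $W$ by a constant, we arrive at
\begin{equation}\label{eq:normal}
\begin{gathered}
W=fg-\Re(h^2),\\
f=1+O_1,\qquad g=\Re z^{2m}+O_{2m+1},\qquad h=z^m+O_{m+1}.
\end{gathered}
\end{equation}

\smallskip

\noindent{\bf The case $m\geq2$.}
Write $[f]_1=\Re(\alpha z)$ and $[h]_{m+1}=\beta z^{m+1}+\beta'\bar z^{m+1}$. Then
$$
[W]_{2m+1}=\Re(\alpha z)\Re z^{2m}+[g]_{2m+1}-2\Re\bigl(\beta z^{2m+1}+\beta'z^m\bar z^{m+1}\bigr)
$$
has its modes among $\pm(2m+1),\pm(2m-1),\pm1$. We are done unless it vanishes. In that case $\alpha=\beta'=0$, because $2m-1>1$, and
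$$
[W]_{2m+2}=[f]_2\,\Re z^{2m}+[g]_{2m+2}-\Re\bigl(\beta^2z^{2m+2}+2z^m[h]_{m+2}\bigr).
$$
By \eqref{eq:taylor}, its modes are among $\pm(2m+2),\pm2m,\pm(2m-2),\pm2$. As $2m\neq2$, the part with modes $\pm2m$ is $|z|^2\Re z^{2m}$ times
$$
-\frac14-\frac1{4(2m+1)}+\frac1{2(m+1)}=-\frac{m^2}{2(m+1)(2m+1)}\neq0.
$$
Hence $[W]_{2m+2}$ is the initial form, and it has at most eight modes.

\smallskip

\noindent{\bf The case $m=1$.}
Let $M$ be the order of $W$. If $M\leq7$ there is nothing to prove. Otherwise we use the following lemma, whose proof is given below.

\begin{lemma}\label{lem:poly}
If $W$ has the form \eqref{eq:normal} with $m=1$ and has order $M\geq8$, then $\Delta^4[W]_M=0$.
\end{lemma}

By this lemma, $[W]_M$ only contains monomials $z^a\bar z^b$ with $\min(a,b)\leq3$, and there are eight of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Let $U=(f,g,\Re h,\Im h)$, and let $\scal{\cdot,\cdot}$ denote here the symmetric bilinear form with $\scal{X,X}=X_1X_2-X_3^2+X_4^2$. Then $W=\scal{U,U}$. We regard $U$ as a surface and normalize its Hopf differential $\scal{U_z,U_z}$. This function equals $-1/2$ at $0$ and, since $4U_{z\bar z}=-U$,
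$$
\partial_{\bar z}\scal{U_z,U_z}=-\tfrac14W_z=O_{M-1}.
$$
Thus $\scal{U_z,U_z}=\psi(z)+O_M$, with $\psi$ holomorphic and $\psi(0)\neq0$.

Let $\Phi$ be holomorphic near $0$, with $\Phi(0)=0$ and $\psi(\Phi)\Phi'^2=-i/2$. We replace $U,W$ by $U\circ\Phi,W\circ\Phi$ and again call the variable $z=x+iy$. This changes $[W]_M$ only by a rotation and a dilation. We now have
$$
\Delta U+\Lambda U=0,\qquad\Lambda=|\Phi'|^2,\qquad\scal{U_z,U_z}=-i/2+O_M.
$$
Take real and imaginary parts in the last relation, and use $\scal{U_x,U_x}+\scal{U_y,U_y}=\frac12\Delta W+\Lambda W$. With $\sigma=\frac14\Delta W=O_{M-2}$, we get
$$
\scal{U_x,U_x}=\sigma+O_M,\qquad\scal{U_y,U_y}=\sigma+O_M,\qquad\scal{U_x,U_y}=1+O_M.
$$
Differentiating these relations and $\scal{U,U}=W$ gives
\begin{gather*}
\scal{U,U_x},\ \scal{U,U_y}=O_{M-1},\qquad\scal{U_x,U_{xy}},\ \scal{U_y,U_{xy}}=O_{M-3},\\
\scal{U,U_{xy}}=-1+O_{M-2},\qquad\scal{U,U_{xx}}=O_{M-2},\\
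\scal{U_x,U_{xx}}=\tfrac12\sigma_x+O_{M-1},\qquad\scal{U_y,U_{xx}}=-\tfrac12\sigma_y+O_{M-1}.
\end{gather*}
In particular the Gram matrix of $(U,U_x,U_y,U_{xy})$ is invertible at $0$, so these vectors form an analytic frame of $\R^4$ near $0$. Write
\begin{equation}\label{eq:frame}
U_{xx}=aU+bU_x+cU_y+eU_{xy}.
\end{equation}
Pairing with $U$, then with $U_x$ and $U_y$, we obtain
\begin{equation}\label{eq:bce}
e=O_{M-2},\qquad c=\tfrac12\sigma_x+O_{M-2},\qquad b=-\tfrac12\sigma_y+O_{M-2}.
\end{equation}

Next, apply $\Delta+\Lambda$ to \eqref{eq:frame}. As $b,c=O_{M-3}$ and $e=O_{M-2}$, the result is
$$
-\Lambda_{xx}U-2\Lambda_xU_x=(\Delta a)U+(2a_x+\Delta b)U_x+(2a_y+\Delta c)U_y+O_{M-4}.
$$
The components along $U_x$ and $U_y$ give
$$
-2\Lambda_x=2a_x+\Delta b+O_{M-4},\qquad0=2a_y+\Delta c+O_{M-4}.
$$
Eliminating $a$ and using \eqref{eq:bce}, we find
$$
2\Lambda_{xy}=\Delta(c_x-b_y)+O_{M-5}=\tfrac18\Delta^3W+O_{M-5}.
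$$
Therefore $\Delta^3[W]_M=16\Lambda(0)\,[\Lambda_{xy}/\Lambda]_{M-6}$. Finally, $\partial_x\partial_y=i(\partial_z^2-\partial_{\bar z}^2)$, so that
$$
\Lambda_{xy}/\Lambda=-2\,\Im(\Phi'''/\Phi').
$$
This function is harmonic, hence so is $\Delta^3[W]_M$.
\end{proof}

\begin{corollary}\label{cor:eight}
Let $\theta_1,\ldots,\theta_8$ be such that $\det(e^{ik\theta_j})_{1\leq j\leq8,\,k\in S}\neq0$ for every set $S$ of eight integers. If $u,v$ solve $(H)$ on a domain $0\in\Omega\subset\R^2$ and $|u|=|v|$ near $0$ on the rays $\arg z=\theta_j$, then $|u|=|v|$ on $\Omega$.
\end{corollary}

\begin{proof}
Otherwise the initial form of $|u|^2-|v|^2$ would restrict to a non-zero trigonometric polynomial with at most eight terms that vanishes at all the $\theta_j$.
\end{proof}

The hypothesis holds for almost every $\theta$, since it excludes the zeros of countably many non-zero trigonometric polynomials. It also holds for $\theta_j=(j-1)\alpha$ with $\alpha\notin\pi\Q$, since the determinants are then Vandermonde determinants in the distinct numbers $e^{ik\alpha}$. The condition on $\alpha$ is necessary: if $k\geq1$ and $k\alpha\in\pi\Z$, then $J_k(r)\sin k\theta$ vanishes on all the lines $\R e^{ij\alpha}$.

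\subsection{Herglotz functions}

Part (2) of the Main Theorem follows from Corollary \ref{cor:eight} and the next lemma. The lemma is the planar statement of \cite{JPE} restricted to Herglotz functions. The argument is a standard one (compare \cite{GSG} in optics) and is included for completeness.

\begin{lemma}\label{lem:herglotz}
If two Herglotz functions on $\R^2$ satisfy $|u|=|v|$, then $v=cu$ or $v=c\bar u$ with $|c|=1$.
\end{lemma}

\begin{proof}
We may assume that $u\neq0$. Let $f,g$ be the densities of $u,v$. That of $\bar u$ is $f^*(\omega)=\overline{f(-\omega)}$. Thus $|u|^2$ is the Fourier transform of the image under $(\omega,\omega')\mapsto\omega+\omega'$ of the measure with density $f\otimes f^*+f^*\otimes f$ on $\{\det(\omega,\omega')>0\}$. This map is injective on that set. By symmetry, $f\otimes f^*+f^*\otimes f=g\otimes g^*+g^*\otimes g$ almost everywhere on $\S^1\times\S^1$. Hence
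$$
\int f\varphi\int f^*\varphi=\int g\varphi\int g^*\varphi\qquad\mbox{for all }\varphi\in L^\infty(\S^1).
$$
A product of two non-zero linear forms determines its factors up to order and scalars. So $g=cf$ or $g=cf^*$, and $|u|=|v|$ forces $|c|=1$.
\end{proof}

\subsection{Seven lines}

We will perturb the pair $(e^{ix},e^{iy})$. Note that
\begin{equation}\label{eq:pert}
|e^{ix}+p|^2-|e^{iy}+q|^2=\mathcal{L}(p,q)+|p|^2-|q|^2,
\end{equation}
where $\mathcal{L}(p,q)=2\,\Re(e^{-ix}p-e^{-iy}q)$. In view of Lemma \ref{lem:poly}, this leads to a nonlinear relative of the Goursat problem for $\Delta^4$ with data on concurrent lines. The linear problem and its small divisors were studied by Ebenfelt and Render \cite{ER}.

Let $\aa$ be the Banach algebra of series $\sum c_{jk}z^j\bar z^k$ with finite norm $\sum|c_{jk}|$. For $n\geq4$ and $c=(c_0,\ldots,c_3)\in\C^4$, let
$$
V_n(c)=\Re\sum_{l=0}^3c_l\,\bar z^lz^{n+3-l}.
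$$
The map $V_n$ is a real linear bijection onto the real homogeneous polynomials of degree $n+3$ whose modes are among $\pm n\pm1,\pm n\pm3$. We first show that $\mathcal L$ produces all these polynomials, with bounds that are uniform in $n$.

\begin{lemma}\label{lem:inverse}
There are $n_0\geq4$ and $C_0>0$ such that, for all $n\geq n_0$ and $c\in\C^4$, there are solutions $p,q\in\aa$ of $(H)$ with
$$
p,q=O_n,\qquad\|p\|+\|q\|\leq C_0|c|,\qquad\mathcal{L}(p,q)=V_n(c)+O_{n+4}.
$$
\end{lemma}

\begin{proof}
Let $\aa_n\subset\aa$ be the space of holomorphic series $\sum_{j\geq n}c_jz^j$. The operator $If(z)=\int_0^zf$ maps $\aa_n$ into itself with norm at most $1/(n+1)$. The Bergman--Vekua operator \cite{Ve}
$$
Tf=\sum_{k\geq0}\frac{(-\bar z/4)^k}{k!}I^kf
$$
satisfies $4\partial_z\partial_{\bar z}Tf=-Tf$ and $\|Tf\|\leq e^{1/4}\|f\|$.

For $\kappa\in\{\pm1,\pm i\}$, let $E_\kappa=e^{i(\bar\kappa z+\kappa\bar z)/2}$, so that $E_{\pm1}=e^{\pm ix}$ and $E_{\pm i}=e^{\pm iy}$. If $f_\kappa\in\aa_n$, then
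$$
Z:=\sum_\kappa E_\kappa Tf_\kappa=\sum_{l\geq0}\bar z^lg_l,\qquad
g_l=\frac1{l!}\sum_\kappa e^{i\bar\kappa z/2}\Bigl(\frac{i\kappa}{2}-\frac I4\Bigr)^lf_\kappa\in\aa_n.
$$
Consider the operator $(f_\kappa)\mapsto(g_0,\ldots,g_3)$ on $\aa_n^4$. If $I$ is replaced by $0$, it consists of multiplication by the $e^{i\bar\kappa z/2}$ followed by a fixed invertible matrix of Vandermonde type. It then has an inverse bounded independently of $n$. As $\|I\|\leq1/(n+1)$, the same is true of the operator itself for $n\geq n_0$.

We may thus choose the $f_\kappa$, with norms $O(|c|)$, so that $g_l=c_lz^{n+3-l}$ for $l\leq3$. Then $\Re Z=V_n(c)+O_{n+4}$. It remains to take
$$
p=\tfrac12\bigl(Tf_{-1}+\overline{Tf_1}\bigr),\qquad q=-\tfrac12\bigl(Tf_{-i}+\overline{Tf_i}\bigr),
$$
for which $\mathcal{L}(p,q)=\Re Z$.
\end{proof}

\begin{proof}[Proof of part (3) of the Main Theorem]
By Fubini's theorem, for almost every $(\theta_1,\ldots,\theta_7)$ there is a $\theta_8$ such that the conclusions of Lemma \ref{lem:dioph} hold. We look for
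$$
u=e^{ix}+\sum_{n\geq n_0}p_n,\qquad v=e^{iy}+\sum_{n\geq n_0}q_n,
$$
where $(p_n,q_n)$ is associated by Lemma \ref{lem:inverse} with some $c^{(n)}\in\C^4$. By \eqref{eq:pert}, the formal series $W=|u|^2-|v|^2$ has no term of degree less than $n_0+3$. For $n\geq n_0$, we have $[W]_{n+3}=V_n(c^{(n)})+R_n$, where
$$
R_n=\Bigl[\sum_{j<n}\mathcal{L}(p_j,q_j)+\sum_{j+k\leq n+3}(p_j\bar p_k-q_j\bar q_k)\Bigr]_{n+3}.
$$
Since $n_0\geq4$, the real polynomial $R_n$ depends only on the $c^{(j)}$ with $j<n$, and $R_{n_0}=0$.

Choose $c^{(n_0)}$ of norm $1$ such that $V_{n_0}(c^{(n_0)})$ vanishes at $e^{i\theta_1},\ldots,e^{i\theta_7}$. This is possible, as there are seven real linear equations in eight real unknowns. For $n>n_0$, define $c^{(n)}$ by requiring that $V_n(c^{(n)})+R_n$ vanish at $e^{i\theta_1},\ldots,e^{i\theta_8}$. This interpolation problem has determinant $D_n\neq0$. Its unique solution is a real polynomial because the data are real. Cramer's rule gives $|c^{(n)}|\leq C\omega_{n-3}\|R_n\|$, with $C$ independent of $n$.

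Put $b_\nu=|c^{(\nu+3)}|$ for $\nu\geq n_0-3$, and $b_\nu=0$ for smaller $\nu$. The condition $j+k\leq n+3$ reads $(j-3)+(k-3)\leq n-3$, so the bounds of Lemma \ref{lem:inverse} show that $(b_\nu)$ satisfies \eqref{eq:rec}. By Lemma \ref{lem:siegel}, $\|p_n\|+\|q_n\|$ grows at most exponentially. As $p_n,q_n=O_n$, the power series $u$ and $v$ converge absolutely on a disc centered at $0$, where they solve $(H)$.

Every homogeneous term of $W$ vanishes on the seven lines $\R e^{i\theta_j}$, $j\leq7$, so $|u|=|v|$ on these lines. But $[W]_{n_0+3}=V_{n_0}(c^{(n_0)})\neq0$, so $|u|$ and $|v|$ do not agree on the disc.
\end{proof}

\end{document}
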